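# SUFFICIENT DECREASE TESTS FOR BROYDEN'S METHOD: A SHARP CRITERION AND A FAILURE OF THE EXACT LINE SEARCH

Claude

*Autonomous unpublished manuscript*

## Abstract

Broyden's method for a square system $g(x)=0$ is known to converge from within a compact level set of $\gamma=\frac12\|g\|^2$ on which the Jacobian is nonsingular and Lipschitz continuous, provided a special line search keeps the steps square summable. We determine how much of this is needed. Suppose that the line search makes progress along Newton-like directions and reduces $\gamma$ by at least $\varphi(t)$ on a step of length $t$, where $\varphi(t)/t^2$ is positive and nondecreasing. If $\int_0^1\varphi(t)t^{-3}dt$ diverges, all fixed scale secant methods converge from such a level set, even when the Jacobian is merely continuous. If the integral is finite, Broyden's method can fail in every dimension $n\ge7$. It does so with exact line searches, starting from the exact Jacobian, on a $C^\infty$ diffeomorphism whose residual $\gamma$ is convex. In contrast, exact line searches succeed when $\gamma$ is strictly convex and the Jacobian is nonsingular and locally Lipschitz. These results settle two conjectures of Griewank, one positively and one negatively.

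## 1. Introduction and assumptions

We consider the system $g(x)=0$ with $g:\mathbf R^n\to\mathbf R^n$, and its residual
$$\gamma(x)\equiv\tfrac12\|g(x)\|^2 ,$$
where $\|\cdot\|$ is the 2-norm. The following assumptions are made throughout.

– The Jacobian $G=\nabla g$ exists and is continuous.

– The level set $\Omega\equiv\{x:\gamma(x)\le\gamma(x_0)\}$ is compact.

– $G$ is nonsingular on $\Omega$, so that its singular values there are at least some $\sigma>0$.

Under these assumptions Newton's method with exact line searches converges to a root. Broyden [3] proposed to combine his secant update with a line search on $\gamma$, and it is natural to ask whether this method has the same property. The classical theory is local [4], and the early global results [15, 16] rely on special steps or on uniformly independent directions.

Griewank [8] obtained global convergence without such devices. He assumed in addition that $g$ is injective on $\Omega$ and that $G$ is Lipschitz continuous, and he designed a line search that makes the steps square summable. The nonmonotone line search of Li and Fukushima [12] rests on the same summability and on a Lipschitz Jacobian. Global rates are known for a different update on monotone equations [11]. In [8, Section 4] Griewank conjectured that Broyden's method still produces infinitely many Newton-like directions

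– when the Jacobian is only Hölder continuous, and

– when the steps tend to zero without being square summable.

We prove the first conjecture, even for continuous Jacobians, and disprove the second.

With $g_k=g(x_k)$, $G_k=G(x_k)$ and $\gamma_k=\gamma(x_k)$, the iteration of [8] consists of three steps.

(i) Choose $s_k\ne0$ with $B_ks_k=-g_k$ or $B_ks_k=0$.

(ii) Choose $\alpha_k\in\mathbf R$ such that $x_{k+1}=x_k+\alpha_ks_k$ satisfies $\gamma_{k+1}\le\gamma_k$.

(iii) Put $y_k=(g_{k+1}-g_k)/\alpha_k$, or $y_k=G_ks_k$ if $\alpha_k=0$. Let $B_{k+1}$ be the matrix in $\mathcal B$ nearest to $B_k$ with $B_{k+1}s_k=y_k$.

Here $\mathcal B$ is a matrix subspace containing $B_0$ and all values of $G$, and distance is measured in a fixed inner product norm $|\cdot|$. These are the *fixed scale updates*. The Frobenius norm on $\mathbf R^{n\times n}$ gives Broyden's update
$$B_{k+1}=B_k+(y_k-B_ks_k)s_k^T/\|s_k\|^2. \tag{1.1}$$
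We disregard runs that terminate at a root.

A *forcing function* is a function $\varphi:[0,\infty)\to[0,\infty)$ such that $\varphi(0)=0$ and $\varphi(t)/t^2$ is positive and nondecreasing for $t>0$. We call $s_k$ *Newton-like* if $\|g_k+G_ks_k\|\le\|g_k\|/6$, and consider three conditions on the line search.

(L1) $\gamma_k-\gamma_{k+1}\ge\varphi(\|x_{k+1}-x_k\|)$ for all $k$.

(L2) For each $\eta>0$, the reductions $\gamma_k-\gamma_{k+1}$ are bounded away from zero over those $k$ for which $s_k$ is Newton-like and $\|g_k\|\ge\eta$.

(L3) $\gamma_{k+1}\le\gamma(x_k+s_k)$ for all large $k$ for which $s_k$ is Newton-like.

The *exact* line search, which minimizes $\gamma$ along the whole line, always satisfies (L2) and (L3). Simple backtracking can satisfy all three conditions. Both facts are checked in Section 2.

**THEOREM 1.** *Let $\varphi$ be a forcing function and put $I(\varphi)=\int_0^1\varphi(t)t^{-3}dt$.*

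*(A) Suppose $I(\varphi)=\infty$. Then for every fixed scale update and every $B_0\in\mathcal B$, each run satisfying (L1) and (L2) converges to a root. If (L3) holds, the convergence is R-superlinear. It is Q-superlinear if, in addition, $G$ is Hölder continuous near the root.*

*(B) Suppose $I(\varphi)<\infty$ and $n\ge7$. Then there are a point $x_0$ and a $C^\infty$ diffeomorphism $g$ of $\mathbf R^n$, affine outside a compact set and with convex residual $\gamma$, for which Broyden's method with $B_0=G(x_0)$ and exact line searches behaves as follows.*

– *Every $B_k$ is nonsingular, and every line search has a unique solution $\alpha_k>0$.*

– *Conditions (L1)–(L3) hold, and $\sqrt k\,\|x_{k+1}-x_k\|$ has a finite positive limit.*

– *$\|g_k\|\to1$, and the cluster points of the iterates form a closed curve.*

– *$g_k^TG_ks_k\to0$, so that only finitely many directions are Newton-like.*

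Thus the test with $\varphi(t)=t^2/\log(e+1/t)$ guarantees convergence. The test with $\varphi(t)=t^2/\log^2(e+1/t)$ does not, even if every step is also an exact line minimization. The convexity statement in (B) is sharp in the following sense.

**THEOREM 2.** *Suppose that $G$ is locally Lipschitz and that $\gamma$ is strictly convex. Then with exact line searches every fixed scale method converges Q-superlinearly to the root, from any $B_0\in\mathcal B$. This applies in particular when $g$ is real analytic and $\gamma$ is convex.*

To our knowledge, Theorem 1(B) is the first example in which Broyden's method with exact line searches fails under the assumptions above. Examples of failure are known for BFGS on nonconvex functions [5, 7, 14, 18], for Gauss–Newton [14], and for DFP [13]. For BFGS with Wolfe line searches, convexity of the objective excludes failure [17]. From this literature, and particularly from Mascarenhas [14], we take the strategy of prescribing a rotating orbit first and interpolating a function afterwards. Smooth convex interpolation was used for other algorithms by Bolte and Pauwels [2]. In our case the orbit cannot be periodic or geometrically self-similar, since its steps decay like $k^{-1/2}$.

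The analysis has the following stages.

(a) If $I(\varphi)=\infty$, the first $l$ steps have total length $o(\sqrt l)$ along a subsequence of indices $l$.

(b) Such a bound, in any continuous coordinates, forces $B_ks_k$ to approximate $G_ks_k$ on average.

(c) Together with (L2) and (L3), this gives convergence and its rate.

(d) Conversely, once the iterates are prescribed, Broyden's method becomes a linear recurrence for the rows of $B_k$. On a suitable curve we solve it with residual vectors that circle near a sphere.

(e) These data are interpolated by a diffeomorphism with convex residual.

Stages (a)–(c) occupy Section 2. Stages (d) and (e) are carried out in Sections 3 and 4.

## 2. Fixed scale updates with a continuous Jacobian

Put
$$\delta_k\equiv\|(B_k-G_k)s_k\|/\|s_k\| .$$
The next lemma extends [8, Theorem 4]. Instead of following the distance from $B_k$ to the Jacobian, we follow its distance to a Lipschitz approximation of the Jacobian. The case of convergent iterates is essentially due to Griewank [9].

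**LEMMA 3.** *Stage (b). Suppose $x_{k+1}-x_k\to0$. Let $\Psi:\Omega\to\mathbf R^p$ be continuous and injective, and put $L_l=\sum_{k<l}\|\Psi(x_{k+1})-\Psi(x_k)\|$. Then*
$$\frac1l\sum_{k<l}\delta_k^2\to0 \tag{2.1}$$
*along every sequence of indices $l\to\infty$ on which $L_l/\sqrt l\to0$. If the $x_k$ converge, (2.1) holds along all $l$.*

**PROOF.** Let $M_k=\int_0^1G(x_k+t\alpha_ks_k)\,dt\in\mathcal B$. Then $y_k=M_ks_k$ and $M_k-G_k\to0$. Let $\Pi_k$ be the orthogonal projection of $\mathcal B$ whose kernel is $\{C\in\mathcal B:Cs_k=0\}$. The update reads $B_{k+1}=B_k+\Pi_k(M_k-B_k)$. Hence, for every $A\in\mathcal B$,
$$|B_{k+1}-A|^2=|B_k-A|^2-|\Pi_k(B_k-A)|^2+|\Pi_k(M_k-A)|^2. \tag{2.2}$$

Fix $\eta>0$. The map $G\circ\Psi^{-1}$ is continuous on the compact set $\Psi(\Omega)$. It therefore lies within $\eta$ of a $\mathcal B$-valued map $\tilde G$ with some Lipschitz constant $\Lambda$. Put $A_k=\tilde G(\Psi(x_k))$, and choose $k_0$ such that $|M_k-A_k|\le2\eta$ for $k\ge k_0$. Define
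$$c_k=|\Pi_k(B_k-A_k)|,\qquad V_k=\Big(|B_k-A_k|^2+\sum_{k_0\le j<k}c_j^2\Big)^{1/2}.$$
By (2.2) and the triangle inequality,
$$V_{k+1}\le(V_k^2+4\eta^2)^{1/2}+|A_{k+1}-A_k| .$$
Induction gives
$$V_l\le\big(V_{k_0}^2+4\eta^2(l-k_0)\big)^{1/2}+\Lambda L_l .$$
Since $|B_{k+1}-B_k|\le c_k+2\eta$, the root mean square of the first $l$ corrections $|B_{k+1}-B_k|$ is at most $4\eta+o(1)$ along the given sequence. As $\eta$ is arbitrary and $\delta_k\le\|B_{k+1}-B_k\|+\|M_k-G_k\|$, we obtain (2.1).

If $x_k\to x_*$, the same argument applies with the constant choice $A_k=G(x_*)$. ∎

**COROLLARY 4.** *Stage (c). Suppose that $x_{k+1}-x_k\to0$, that $\liminf L_l/\sqrt l=0$ for some $\Psi$ as above, and that (L2) holds. Then the conclusions of Theorem 1(A) hold.*

**PROOF.** If $\delta_k\le\sigma/7$, then $\|B_ks_k\|\ge\frac67\sigma\|s_k\|>0$. In that case $B_ks_k=-g_k$, and
$$\|s_k\|\le\frac{7}{6\sigma}\|g_k\|,\qquad \|g_k+G_ks_k\|=\delta_k\|s_k\|\le\tfrac16\|g_k\|. \tag{2.3}$$
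By Lemma 3 this happens infinitely often. Since $\gamma_k$ is nonincreasing, (L2) gives $g_k\to0$. The roots in $\Omega$ are isolated, hence finite in number, and the steps tend to zero. Thus $x_k$ converges to a root $x_*$, and (2.1) holds along all $l$.

Now assume (L3). For large $k$ with $\delta_k\le\sigma/7$ we have $\|g_{k+1}\|\le\|g(x_k+s_k)\|\le(\delta_k+o(1))\|s_k\|$. For the remaining $k$ we have $\|g_{k+1}\|\le\|g_k\|$. In both cases
$$\|g_{k+1}\|/\|g_k\|\le(7/\sigma)(\delta_k+o(1)). \tag{2.4}$$
By (2.1) and the arithmetic-geometric mean inequality, $\|g_k\|^{1/k}\to0$. Near $x_*$ the quantities $\|g(x)\|$ and $\|x-x_*\|$ are comparable, so the convergence is R-superlinear.

If $G$ is Hölder continuous near $x_*$, it follows that $\sum|M_k-G(x_*)|^2<\infty$. Summing (2.2) with $A=G(x_*)$ then gives $\delta_k\to0$, and (2.4) gives Q-superlinear convergence. ∎

**PROOF OF THEOREM 1(A).** *Stage (a).* Put $h_k=\|x_{k+1}-x_k\|$. By (L1) we have $\sum\varphi(h_k)\le\gamma_0$, so $h_k\to0$. Suppose that for some $c>0$ we had $\sum_{k<l}h_k\ge4c\sqrt l$ for all large $l$. Let
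$$t_k=c(k+1)^{-1/2},\qquad w_k=\varphi(t_k)/t_k .$$
The partial sums of $h_k-2t_k$ are then bounded below by some $-C\le0$. The weights $w_k$ are nonincreasing, and $\varphi(h)\ge w_k(h-t_k)$ for all $h\ge0$. Summation by parts gives
$$\sum_{k<l}\varphi(h_k)\ge\sum_{k<l}w_k(h_k-2t_k)+\sum_{k<l}\varphi(t_k)\ge-Cw_0+\sum_{k<l}\varphi(t_k).$$
The last sum diverges because $I(\varphi)=\infty$, which is a contradiction. Hence Corollary 4 applies with $\Psi(x)=x$. ∎

We next check the line search conditions. For Newton-like directions, $\|s_k\|$ is comparable to $\|g_k\|$. Uniform continuity of $G$ near $\Omega$ therefore provides an $\bar\alpha\in(0,1]$, independent of $k$, such that
$$\|g(x_k+\alpha s_k)\|\le(1-\tfrac23\alpha)\|g_k\|\qquad(0\le\alpha\le\bar\alpha). \tag{2.5}$$
So the exact line search satisfies (L2), and it satisfies (L3) trivially.

Alternatively, let $\alpha_k$ be the first of $1,\frac12,\frac14,\dots$ that passes the test (L1), with $\alpha_k=0$ if there is none. Since $\varphi(t)=O(t^2)$ near zero, (2.5) bounds $\alpha_k$ away from zero on Newton-like directions, and (L2) follows. If $\varphi(t)=o(t^2)$, the unit step passes the test along such directions once $g_k$ is small. For $\varphi(t)=t^2/\log(e+1/t)$ this rule therefore gives global R-superlinear convergence.

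**PROOF OF THEOREM 2.** Take $\Psi=\nabla\gamma$, which is injective by strict convexity. Let $L\ge2\max_\Omega\|\nabla\gamma\|$ be a Lipschitz constant for $\nabla\gamma$ on the unit neighbourhood of $\Omega$. The convex function $f(x)=\gamma(x)-\Psi(x_{k+1})^Tx$ is minimal at $x_{k+1}$, so
$$f(x_{k+1})\le f\big(x_k-\nabla f(x_k)/L\big)\le f(x_k)-\|\nabla f(x_k)\|^2/(2L).$$
An exact line search gives $\Psi(x_{k+1})^T(x_{k+1}-x_k)=0$. Therefore
$$\|\Psi(x_{k+1})-\Psi(x_k)\|^2\le2L(\gamma_k-\gamma_{k+1}).$$
The increments of $\Psi(x_k)$ are thus square summable, which implies $L_l=o(\sqrt l)$. Uniform continuity of $\Psi^{-1}$ on $\Psi(\Omega)$ gives $x_{k+1}-x_k\to0$, and Corollary 4 applies.

Finally, a convex analytic $\gamma$ that is not strictly convex is affine on a whole line. Being nonnegative, it is constant on that line. Then all its nonempty level sets are unbounded, contrary to assumption. ∎

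## 3. A Broyden sequence that circles forever

From now on $I(\varphi)<\infty$. All sequences are considered for sufficiently large $k$, and $\Delta a_k=a_{k+1}-a_k$.

Let $S^m$ be the class of scalar, vector or matrix sequences with $\Delta^ja_k=O(k^{m-j})$ for every $j\ge0$. The class $S^{-\infty}=\bigcap_m S^m$ consists of the sequences that decay faster than every power. We write $a=b+S^m$ for $a-b\in S^m$. We use the standard rules for these discrete symbols; see for example [19].

– Orders add under multiplication, and $\Delta$ lowers the order by one.

– Smooth functions preserve $S^0$ on compact subsets of their domains, and Taylor remainders have the expected orders.

– If $a^{(j)}\in S^{m_j}$ with $m_j\downarrow-\infty$, there is an asymptotic sum $a$ with $a-\sum_{j<i}a^{(j)}\in S^{m_i}$ for every $i$.

The first lemma is a result of Levinson type (compare [1]). We prove it because we need control of all differences.

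**LEMMA 5.** *Let $\varepsilon\in S^{-1/2}$ with $\liminf\sqrt k\,\varepsilon_k>0$, and let $R\in S^{-1}$. Let $A$ be a diagonalizable matrix whose eigenvalues have nonnegative real parts, and let $\Pi$ be its spectral projection onto $\ker A$. Consider the recurrence*
$$w_k=(I+\varepsilon_kA+R_k)w_{k+1}. \tag{3.1}$$

*(i) There are linear maps $\Lambda_k=I+\Pi R_k\Pi+S^{-3/2}$ on $\ker A$, and $Q_k:\ker A\to\operatorname{range}A$ with $Q\in S^{-1/2}$, with the following property. For every solution of $p_k=\Lambda_kp_{k+1}$, (3.1) has a solution $w=p+Qp+S^{-\infty}$. If $p$ is bounded, then $p\in S^0$.*

*(ii) If $A$ has an eigenvalue with positive real part, (3.1) has a nonzero solution in $S^{-\infty}$.*

**PROOF.** We first show that (3.1), with a term $f\in S^{-\infty}$ added on the right, has a solution in $S^{-\infty}$. Diagonalize $A$ and consider the scalar equation
$$w_k=(1+\varepsilon_k\lambda)w_{k+1}+f_k\qquad(k\ge k_0),$$
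where $|f_k|\le k^{-N-1}$.

If $\operatorname{Re}\lambda=0$, then $\prod_{i=k}^{j-1}|1+\varepsilon_i\lambda|\le(j/k)^C$ for a constant $C$. For $N>C$, summation from infinity gives the only solution of order $O(k^{-N})$. It satisfies $|w_k|\le\big((N-C)^{-1}+k_0^{-1}\big)k^{-N}$.

If $\operatorname{Re}\lambda>0$, then $|1+\varepsilon_k\lambda|\ge1+ck^{-1/2}$ for some $c>0$, and we solve forwards. The solution with $w_{k_0}=0$ satisfies $|w_k|\le(2/c)k^{-N-1/2}$ by induction, provided $k_0$ is large in terms of $N$. The homogeneous solutions decay faster than every power.

Now include $R_kw_{k+1}$ in the forcing term. For large $N$ and all sufficiently large $k_0$, these estimates give a contraction in the norm $\sup_{k\ge k_0}k^N\|w_k\|$. So there is exactly one solution of order $O(k^{-N})$ whose components with $\operatorname{Re}\lambda>0$ take prescribed values at $k_0$. Restart the construction at a later index with a larger exponent, prescribing the values that this solution has there. Uniqueness shows that the solution lies in $S^{-\infty}$. The choice $f=0$ with nonzero prescribed values proves (ii).

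For (i), use blocks with respect to $\ker A\oplus\operatorname{range}A$, so that $A=\operatorname{diag}(0,A_1)$ and $R=(R^{ij})$. Put
$$\Lambda_k=I+R^{00}_k+R^{01}_kQ_{k+1},$$
$$F_k(Q)=R^{10}_k+(I+\varepsilon_kA_1+R_k^{11})Q_{k+1}-Q_k\Lambda_k .$$
Then $F(0)\in S^{-1}$. Suppose $Q\in S^{-1/2}$ and $F(Q)\in S^m$ with $m\le-1$. The correction $D=-(\varepsilon A_1)^{-1}F(Q)$ lies in $S^{m+1/2}$. The remaining terms of $F(Q+D)$ are $(I+\varepsilon A_1)\Delta D$ and products of $D$ with elements of $S^{-1}$. Hence $F(Q+D)\in S^{m-1/2}$. Iterating and taking an asymptotic sum, we obtain $Q\in S^{-1/2}$ with $F(Q)\in S^{-\infty}$.

Since $\Lambda_k-I=O(1/k)$, each nonzero $p$ is bounded above and below by powers of $k$. Thus $p+Qp$ satisfies (3.1) up to an error in $S^{-\infty}$, which is removed by the first part of the proof. The last assertion follows by induction from $\Delta p_k=(I-\Lambda_k)p_{k+1}$. ∎

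The next lemma provides the coordinate along which the residual will decrease.

**LEMMA 6.** *There are a function $z(t)\downarrow0$ and a $C^\infty$ function $\mu$, defined near $0$ and vanishing on the negative axis, such that for large $t$*
$$tz'(t)=-\mu(z(t)),\qquad \mu(z(t))\ge\max\{t\varphi(t^{-1/2}),\,(\log t)^{-2}\}. \tag{3.2}$$
*The sequence $z_k=z(k)$ lies in $S^0$. For each $a\in S^{-1/2}$ there is a $C^\infty$ function $\hat a$ near $0$, vanishing on the negative axis, with $\hat a(z_k)=a_k$ for large $k$ and $\hat a(z(t))=O(t^{-1/2})$.*

**PROOF.** The function $\eta(T)=e^T\varphi(e^{-T/2})$ is nonincreasing, and it is integrable at infinity because $I(\varphi)<\infty$. Hence the numbers $q_j=e^{j+1}\eta(e^j)+j^{-2}$, $j\ge1$, are summable. Let $\chi\ge0$ be smooth, compactly supported and equal to $1$ on $[0,1]$, and put $q(s)=\sum_jq_j\chi(s-j)$. Then $q$ is integrable, all its derivatives are bounded, and
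$$q(s)\ge e^s\eta(e^s)+s^{-2}\qquad(s\ge1).$$
With $s=\log\log t$ define
$$z(t)=\int_s^\infty q,\qquad\mu(z(t))=q(s)e^{-s}.$$
This gives (3.2). As $d/dz=-q^{-1}d/ds$, every derivative of $\mu$ is $O(s^Ce^{-s})$ for some $C$. So $\mu$ extends smoothly by zero. The differential equation in (3.2) shows that all $(t\,d/dt)^jz$ are bounded, whence $z_k\in S^0$.

To interpolate $a$ we use the extension device of [19]. Let $\theta$ be the inverse Fourier transform of an even function in $C_c^\infty(-2\pi,2\pi)$ whose $2\pi$-translates sum to one. Then $\theta(0)=1$, and $\theta$ vanishes at all other integers. Since $\omega/(e^{i\omega}-1)$ is smooth on $(-2\pi,2\pi)$, we have $\theta^{(j)}=\Delta^j\theta_j$ for Schwartz functions $\theta_j$. Therefore $a(t)=\sum_ka_k\theta(t-k)$ interpolates $a$ and satisfies
$$a^{(j)}(t)=\sum_k(\Delta^ja_k)\theta_j(t-k)=O(t^{-1/2-j}).$$
Put $\hat a(z(t))=a(t)$. Since $d/dz=-(t/\mu)\,d/dt$, the $j$th derivative of $\hat a$ is $O(\mu^{-2j}t^{-1/2})$. This tends to zero by (3.2), so $\hat a$ also extends smoothly by zero. ∎

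We now fix the geometry in $\mathbf R^7$. Write $x=(x',z)$ with $x'\in\mathbf R^6$, and let $\xi$ be the last coordinate vector. With $J_2=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$ put
$$J=\operatorname{diag}(J_2,4J_2,6J_2,0),\qquad N=\operatorname{diag}(2J_2,5J_2,0,0,0),$$
$$v=175^{-1/2}\big(\sqrt{24},0,\sqrt{63},0,\sqrt{88},0,0\big)^T,$$
$$Y_0(z)=\big(\tfrac12e^z(1-\mu(z))\big)^{1/2}(1,0,1,0,0,0,0)^T .$$
Then $\|v\|=1$. Let $c\in\mathbf R^6$ solve $Jc=v$, so that $\|c\|\le1$. Both $\tau\mapsto\exp(\tau J)c$ and $\tau\mapsto\exp(\tau N)Y_0(0)$ are embeddings of the circle $\mathbf R/2\pi\mathbf Z$. For the second map this holds because $2$ and $5$ are coprime.

**THEOREM 7.** *Stage (d). There are constants $a,\kappa>0$ with the following property. Put*
$$\varepsilon_k=\big((1-\mu(z_k))/(\kappa k)\big)^{1/2},\qquad\tau_{k+1}=\tau_k+\varepsilon_k,\qquad\alpha_k=a\varepsilon_k .$$
*Then there are vectors*
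$$x_k=\exp(\tau_kJ)c_k+z_k\xi,\qquad g_k=\exp(\tau_kN)\big(Y_0(z_k)+\eta_k\big) \tag{3.3}$$
*and matrices $B_k$ that satisfy $x_{k+1}=x_k-\alpha_kB_k^{-1}g_k$ and Broyden's update (1.1). Here $c_k\in\mathbf R^6$, $\|c_k\|=\|c\|$, and both $c_k-c$ and $\eta_k$ lie in $S^{-1/2}$. Moreover $\det B_k>0$, and at least four singular values of $B_k$ tend to infinity.*

**PROOF.** *Step 1: a linear recurrence.* For a vector $c'\in\mathbf R^6$ orthogonal to $c$, to be chosen below, let
$$c_k=\|c\|\frac{c+\varepsilon_kc'}{\|c+\varepsilon_kc'\|}=c+\varepsilon_kc'+S^{-1}.$$
This defines $x_k$ and $s_k=\Delta x_k/\alpha_k$. We use the familiar product form of Broyden's update (compare [6]). Put
$$T_k=I+\big(s_{k+1}-(1-\alpha_k)s_k\big)s_k^T/\|s_k\|^2 .$$
Suppose $B_k=B_{k+1}T_k$, and *define* $g_k=-B_ks_k$. Then $B_{k+1}-B_k$ vanishes on $s_k^\perp$. Also $T_ks_k=s_{k+1}+\alpha_ks_k$, which gives
$$g_{k+1}-g_k=\alpha_kB_{k+1}s_k. \tag{3.4}$$
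Hence (1.1) holds. It remains to find seven independent real solutions of $b_k=T_k^Tb_{k+1}$, to serve as the rows of $B_k$. The component of $g_k$ belonging to such a row is $f_k=-b_k^Ts_k$.

We pass to a rotating frame. Put $U_k=\exp(\varepsilon_kJ)$ and
$$v_k\equiv\varepsilon_k^{-1}\exp(-\tau_kJ)\Delta x_k=v+\varepsilon_ku+\zeta_k\xi+S^{-1}, \tag{3.5}$$
where $u=Jc'+\frac12Jv$ and $\zeta_k=\Delta z_k/\varepsilon_k\in S^{-1/2}$. Let
$$P=I-vv^T,\qquad\omega_k=\varepsilon_kPu+\zeta_k\xi,\qquad E_k=v_kv_k^T/\|v_k\|^2 .$$
Then $E_k=vv^T+\omega_kv^T+v\omega_k^T+S^{-1}$ and $\Delta v_k\in S^{-3/2}$. The vectors $\beta_k=\exp(-\tau_kJ)b_k$ obey
$$\begin{aligned}\beta_k&=\big[U_k+v_kv_{k+1}^T/\|v_k\|^2-(1-\alpha_k)E_kU_k\big]\beta_{k+1}\\&=\big[I+(I-E_k)(U_k-I)+\alpha_kE_kU_k+S^{-3/2}\big]\beta_{k+1}\\&=(I+\varepsilon_kW+R_k)\beta_{k+1},\end{aligned} \tag{3.6}$$
where $W=PJ+a\,vv^T$ and
$$R_k=\varepsilon_k^2\big(\tfrac12PJ^2+a\,vv^TJ\big)+\varepsilon_k(\omega_kv^T+v\omega_k^T)(aI-J)+S^{-3/2}.$$
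The matrices $T_k$ tend to $I$, so they have positive determinants.

*Step 2: the spectrum of $W$.* For $\nu\in\{2,5\}$ put $\lambda=-i\nu$ and $r=r_\nu=(J-\lambda I)^{-1}v$. The vector $v$ was chosen so that
$$\frac{24}{\nu^2-1}+\frac{63}{\nu^2-16}+\frac{88}{\nu^2-36}=0\qquad(\nu=2,5).$$
This says that $v^Tr=0$. Furthermore,
$$\|r_\nu\|^2=\frac1{175}\left(\frac{24(\nu^2+1)}{(\nu^2-1)^2}+\frac{63(\nu^2+16)}{(\nu^2-16)^2}+\frac{88(\nu^2+36)}{(\nu^2-36)^2}\right),$$
which equals $7/48$ for $\nu=2$ and $175/396$ for $\nu=5$.

From $Jr=\lambda r+v$ and $v^Tr=0$ we find, with $l=\bar r+v/(a-\lambda)$,
$$Wr=\lambda r,\qquad l^TW=\lambda l^T,\qquad l^Tr=\|r\|^2 .$$
The same identities hold for $\lambda=0$ and $r=c$. In addition $W\xi=0$, $\xi^TW=0$ and $v^TW=av^T$. Thus $W$ is diagonalizable, with eigenvalues $\pm2i,\pm5i,0,0,a$.

For each of the three pairs $(\lambda,r)$ above we have
$$\bar r^TJ^2r=-\|Jr\|^2=\lambda^2\|r\|^2-1,\qquad v^TJr=1,$$
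$$(\omega_kv^T+v\omega_k^T)(aI-J)r=-\omega_k+(a-\lambda)(\omega_k^Tr)v. \tag{3.7}$$
Consequently
$$l^TR_kr=\varepsilon_k^2\Big[\tfrac12\lambda^2\|r\|^2+\frac{a+\lambda}{2(a-\lambda)}+2i\,u^T\operatorname{Im}r\Big]+S^{-3/2}. \tag{3.8}$$

*Step 3: choice of the parameters.* Since $48/7>396/175$, the intermediate value theorem gives an $a\in(0,2)$ with
$$\kappa\equiv\frac{48}{7}\cdot\frac{4-a^2}{4+a^2}=\frac{396}{175}\cdot\frac{25-a^2}{25+a^2}>0 .$$
The eigenvectors $r_2,\bar r_2,r_5,\bar r_5$ are independent. Hence $\operatorname{Im}r_2$ and $\operatorname{Im}r_5$ are independent vectors in $v^\perp\cap\mathbf R^6$. As $c'$ varies, $Pu$ ranges over this whole space. We may therefore choose $c'$ such that
$$u^T\operatorname{Im}r_\nu=\frac{a\nu}{2(a^2+\nu^2)}\qquad(\nu=2,5).$$
For both values of $\nu$, equation (3.8) now becomes
$$l^TR_kr/\|r\|^2=-\tfrac12\varepsilon_k^2(\nu^2+\kappa)+S^{-3/2}. \tag{3.9}$$

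*Step 4: four growing rows.* Put $\rho_k=ke^{z_k}$. By (3.2), $\rho_{k+1}/\rho_k=1+\kappa\varepsilon_k^2+S^{-2}$. The substitution $\beta_k=\rho_k^{1/2}e^{i\nu\tau_k}w_k$ turns (3.6) into (3.1), with $A=W+i\nu I$ and with $R_k$ replaced by
$$\tilde R_k=R_k+\varepsilon_k^2\big(\tfrac12(\kappa-\nu^2)I+i\nu W\big)+S^{-3/2}.$$
Here $\ker A$ is spanned by $r$, and (3.9) gives $l^T\tilde R_kr\in S^{-3/2}$. So in Lemma 5 we have $\Lambda_k=1+S^{-3/2}$, and there is a solution $p=r+S^{-1/2}$. This yields a solution $w=r+S^{-1/2}$.

The associated residual component is $f_k=e^{i\nu\tau_k}F_k$, where
$$F_k=-a^{-1}\rho_k^{1/2}w_k^Tv_k .$$
We have $F\in S^0$ because $r^Tv=0$. To evaluate $F$, write (3.4) as $f_{k+1}-f_k=\varepsilon_k\beta_{k+1}^TU_k^{-1}v_k$. Now use
$$U_k^{-1}v_k=v_{k+1}-\varepsilon_kJv+S^{-1},\qquad r^TJv=-1 .$$
After division by $\varepsilon_ke^{i\nu\tau_{k+1}}$ we obtain
$$i\nu F_k=-aF_k+\rho_k^{1/2}\varepsilon_k+S^{-1/2}.$$
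Multiply the solution by the constant $(\kappa/2)^{1/2}(a+i\nu)$. Since $\kappa\rho_k\varepsilon_k^2=e^{z_k}(1-\mu(z_k))$, we then have
$$f_k=e^{i\nu\tau_k}\Big[\big(\tfrac12e^{z_k}(1-\mu(z_k))\big)^{1/2}+S^{-1/2}\Big].$$
Taking real and imaginary parts for $\nu=2,5$ gives four rows of $B_k$, together with the first four components in (3.3). Because $r_2,\bar r_2,r_5,\bar r_5$ are independent, these rows form a $4\times7$ matrix whose singular values are all of exact order $\sqrt k$.

*Step 5: three bounded rows.* Apply Lemma 5 directly to (3.6). The kernel of $W$ has the orthonormal basis $c/\|c\|,\ \xi$. The dual left eigenvectors are $(c+v/a)/\|c\|$ and $\xi$. From (3.7), (3.8) and $R_k\xi=a\varepsilon_k\zeta_kv+S^{-3/2}$ we obtain, in this basis,
$$\Lambda_k=I+\begin{pmatrix}\varepsilon_k^2/(2\|c\|^2)&\varepsilon_k\zeta_k/\|c\|\\-\varepsilon_k\zeta_k/\|c\|&0\end{pmatrix}+S^{-3/2}.$$
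The displayed matrix has positive semidefinite symmetric part. Hence $\|p_{k+1}\|\le(1+O(k^{-3/2}))\|p_k\|$, and all solutions $p$ are bounded.

Lemma 5(i) thus gives two solutions with
$$\beta\in S^0,\qquad v^T\beta\in S^{-1/2}. \tag{3.10}$$
No nontrivial combination of them lies in $S^{-\infty}$, since a nonzero $p$ is bounded below by a power of $k$. Lemma 5(ii) gives a third, independent solution with (3.10). The solutions satisfying (3.10) form a space closed under conjugation, so we may take three independent real ones. For these, $f_k=-a^{-1}\beta_k^Tv_k\in S^{-1/2}$, as (3.3) requires.

Every nontrivial combination of the four rows from Step 4 is unbounded. All seven solutions are therefore independent, and $B_k$ is nonsingular. Changing the sign of the last row if necessary, we obtain $\det B_k>0$. ∎

## 4. Construction of the vector function

**PROOF OF THEOREM 1(B).** *Stage (e).* If $n>7$, we append zero components to $x_k$ and $g_k$, zero blocks to $J$ and $N$, and an identity block to $B_k$. This preserves the relations of Theorem 7. We continue to write $x=(x',z)$, where now $x'\in\mathbf R^{n-1}$ collects all coordinates other than $z$.

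*Step 1: interpolation in $z$.* By Lemma 6 there are smooth functions $C(z)$ and $Y(z)$ near $z=0$ with
$$C(z_k)=c_k,\qquad Y(z_k)=Y_0(z_k)+\eta_k,$$
which equal $c$ and $Y_0(z)$ for $z\le0$. The values of $C$ are orthogonal to $\xi$, and we normalize them so that $\|C(z)\|=\|c\|$. Put $\Gamma(z)=\frac12\|Y(z)\|^2$, which equals $\frac12e^z$ for $z\le0$.

We also need a function $\psi$ with
$$\psi(z_{k+1})=2\Gamma'(z_{k+1})\,(z_k-z_{k+1})/\|\Delta x_k'\|^2. \tag{4.1}$$
By (3.2) and (3.5),
$$z_k-z_{k+1}=\mu(z_k)/k+S^{-2},\qquad\|\Delta x'_k\|^2=\varepsilon_k^2(1+S^{-1/2}).$$
So the right side of (4.1) is the value of $2\kappa\Gamma'\mu/(1-\mu)$ at $z_{k+1}$, up to an element of $S^{-1/2}$. Lemma 6 provides a smooth $\psi$ that satisfies (4.1) and vanishes for $z\le0$. The interpolated correction is $O(t^{-1/2})$ at $z(t)$. Hence (3.2) shows that $\psi(z(t))$ is at least a positive multiple of $(\log t)^{-2}$ for large $t$.

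*Step 2: a convex residual.* Choose a smooth, convex, globally Lipschitz function $\Gamma_0$ on $\mathbf R$ that equals $\frac12e^z$ on $[-1,1]$ and satisfies $\Gamma_0(-L)\le-1$ for some $L\ge2$. The functions $\Gamma-\Gamma_0$ and $\psi$ are flat at zero. Multiply both by a cutoff $\chi(z/\delta)$, where $0\le\chi\le1$, $\chi=1$ on $(-\infty,\frac12]$ and $\chi=0$ on $[1,\infty)$, and extend them by zero for $z\le0$. Their $C^2$ norms then tend to zero with $\delta$. We keep the names $\Gamma$ and $\psi\ge0$ for the resulting functions on $\mathbf R$.

With $x_*=-L\xi$ define
$$\gamma^{(1)}(x)=\Gamma(z)+\tfrac12\psi(z)\big(\|x'\|^2-\|c\|^2\big),\qquad\gamma^{(2)}(x)=\frac{\|x-x_*\|^2}{8L^2}.$$
There is an open ball $K$, independent of small $\delta$, outside which $\gamma^{(1)}\le\gamma^{(2)}-1$. We enlarge $K$ so that it contains $x_*$ and all points of norm at most $2$. The Hessian of $\gamma^{(1)}$ is
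$$\begin{pmatrix}\psi I&\psi'x'\\\psi'x'^T&\Gamma''+\frac12\psi''(\|x'\|^2-\|c\|^2)\end{pmatrix}.$$
Glaeser's inequality $\psi'^2\le2\psi\sup|\psi''|$ holds for every nonnegative $C^2$ function on $\mathbf R$. On $K$, the Schur complement at points with $\psi>0$ is therefore at least $\frac12-o(1)$ as $\delta\to0$. Where $\psi=0$ we have $\psi'=0$, and the last diagonal entry is nonnegative for small $\delta$. Fix such a $\delta$. Then $\gamma^{(1)}$ is convex on $K$, and its Hessian is positive definite wherever $\psi>0$ in $K$.

Let $\vartheta$ be smooth and convex with $\vartheta(t)=|t|$ for $|t|\ge\frac18$, and put
$$\operatorname{Max}(s,t)=\tfrac12\big(s+t+\vartheta(s-t)\big).$$
This function is convex and nondecreasing in each argument. It dominates $\max(s,t)$, with equality when $|s-t|\ge\frac18$. Define
$$\gamma=\operatorname{Max}(\gamma^{(1)},\gamma^{(2)}).$$
Then $\gamma$ is smooth and convex, and $\gamma\ge\gamma^{(2)}$. It equals $\gamma^{(2)}$ near $x_*$ and outside $K$. On the limit curve $\{\exp(\tau J)c\}$ we have $\gamma^{(1)}=\frac12$ and $\gamma^{(2)}\le\frac5{32}$, so $\gamma=\gamma^{(1)}$ near that curve.

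For large $k$ it follows that $\gamma(x_k)=\Gamma(z_k)=\frac12\|g_k\|^2$. Since $\|x'_k\|=\|x'_{k+1}\|$, equation (4.1) gives
$$\nabla\gamma(x_{k+1})^T\Delta x_k=\Gamma'(z_{k+1})\Delta z_k+\tfrac12\psi(z_{k+1})\|\Delta x_k'\|^2=0. \tag{4.2}$$
The Hessian at $x_{k+1}$ is positive definite. Hence $x_{k+1}$ is the unique minimizer of $\gamma$ on the search line.

*Step 3: a diffeomorphism with this residual.* The map
$$H(x)=\sqrt{2\gamma(x)}\;\frac{x-x_*}{\|x-x_*\|}$$
equals $(x-x_*)/(2L)$ near $x_*$ and outside a compact set. By convexity, $\gamma$ has a positive derivative along every ray from $x_*$. Thus $H$ is an orientation preserving diffeomorphism with $\frac12\|H\|^2=\gamma$.

For $z$ near zero, the two embedded circles
$$\tau\mapsto H\big(\exp(\tau J)C(z)+z\xi\big),\qquad\tau\mapsto\exp(\tau N)Y(z)$$
lie on the same sphere. Its radius $\|Y(z)\|$ has a positive derivative in $z$. After normalization we obtain two smooth families $\iota^1_z,\iota^2_z$ of embeddings of the circle in the unit sphere.

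We use two standard facts. Any two smooth embeddings of a circle in a sphere of dimension at least four are smoothly isotopic [20]. Every smooth isotopy of a compact submanifold extends to an isotopy of the ambient closed manifold [10, Chapter 8]. They provide smooth families of diffeomorphisms $\Phi^1_z,\Phi_z^2,\Xi_t$ of the unit sphere, equal to the identity at parameter zero, such that
$$\Phi^i_z\circ\iota^i_0=\iota^i_z\quad(i=1,2),\qquad\Xi_1\circ\iota_0^1=\iota_0^2 .$$
Let $\chi=\chi(z)\in[0,1]$ now be a cutoff with small support that equals one near zero. On the sphere of radius $\|Y(z)\|$ let $\Theta$ act on the angular variable by
$$\Phi^2_{\chi z}\circ\Xi_\chi\circ(\Phi^1_{\chi z})^{-1},$$
and let $\Theta$ be the identity on all other spheres. Then $\Theta$ is a norm preserving diffeomorphism of $\mathbf R^n$. The diffeomorphism $g=\Theta\circ H$ has residual $\gamma$, and by (3.3) it satisfies $g(x_k)=g_k$ for all large $k$.

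So from some index $j$ onwards, the sequence of Theorem 7 is the run of Broyden's method on $g$ with exact line searches.

*Step 4: starting from the exact Jacobian.* We add one preliminary step. For large $j$ the matrix $B_j$ has at least two singular values exceeding one. There is thus a unit vector $d\perp\nabla\gamma(x_j)$ with $\|B_jd\|\ge1$. For $t,\alpha>0$ put
$$x_-=x_j-td,\qquad g_-=g_j-tB_jd,\qquad B_-=B_j-\big(B_jd+(\alpha/t)g_-\big)d^T .$$
Then $s_-=(t/\alpha)d$ solves $B_-s_-=-g_-$. The Broyden step with multiplier $\alpha$ leads from $(x_-,g_-,B_-)$ to $(x_j,g_j,B_j)$. Moreover
$$\det B_-=\alpha\big(1-d^TB_j^{-1}g_j/t\big)\det B_j .$$

Fix $t$ so large that this determinant is positive, that $\frac12\|g_-\|^2>\gamma(x_-)+2$, and that $d^T(x-x_-)\ge t/2$ on $K$. The second requirement can be met because $\|g_-\|\ge t-\|g_j\|$, whereas $\gamma(x_-)=(t+O(1))^2/(8L^2)$. For large $\alpha$ the affine function
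$$\ell(x)=\tfrac12\|g_-\|^2+g_-^TB_-(x-x_-)$$
is then at most $-1$ on $K$.

Replace $\gamma$ by $\operatorname{Max}(\gamma,\ell)$, and redefine $H$ accordingly. The new residual is convex. It is unchanged on $K$ and outside a compact set, and it equals $\ell$ near $x_-$. The point $x_j$ is its unique minimizer on the line through $x_-$ and $x_j$.

We have $\|H(x_-)\|=\|g_-\|>2$. The matrix $Z=B_-\nabla H(x_-)^{-1}$ satisfies $\det Z>0$ and
$$g_-^TZ=\nabla\gamma(x_-)^T\nabla H(x_-)^{-1}=H(x_-)^T .$$
Thus $Z$ preserves the differential of the norm, and it restricts to an orientation preserving map from the tangent space of the sphere at $H(x_-)$ to that at $g_-$. Some diffeomorphism of this sphere, isotopic to the identity, has this value and this derivative. Composing it with rotations that depend on the radius matches the radial derivative as well. Cutting off the isotopy as in Step 3, we modify $\Theta$ in a thin shell so that
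$$\Theta(H(x_-))=g_-,\qquad\nabla\Theta(H(x_-))=Z .$$
Now $g(x_-)=g_-$ and $G(x_-)=B_-$. The map $g$ is still affine outside a compact set. We take $x_-$ as the starting point.

*Step 5: the remaining assertions.* By (3.5), $\sqrt k\|\Delta x_k\|\to\kappa^{-1/2}$. Since $\tau_k\to\infty$ and $\Delta\tau_k\to0$, the cluster points fill the curve $\{\exp(\tau J)c\}$. By (3.3), $\|g_k\|\to1$. Using (4.2) we find
$$\nabla\gamma(x_k)^T\Delta x_k=\Big(\Gamma'(z_k)+\Gamma'(z_{k+1})\frac{\psi(z_k)}{\psi(z_{k+1})}\Big)\Delta z_k=(1+o(1))\Delta z_k. \tag{4.3}$$
The ratio tends to one because $\Delta\psi(z_k)=O(1/k)$, while $\psi(z_k)$ is at least a multiple of $(\log k)^{-2}$. Dividing by $\alpha_k$ gives $g_k^TG_ks_k=O(k^{-1/2})$. A Newton-like direction has $g_k^TG_ks_k\le-\frac56\|g_k\|^2$, so there are only finitely many of them.

Conditions (L2) and (L3) hold because the line search is exact. For (L1), we may assume that $j$ was chosen so large that (3.2) gives
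$$\gamma_k-\gamma_{k+1}\ge\tfrac14(z_k-z_{k+1})\ge\tfrac14\varphi\big((k+1)^{-1/2}\big)\qquad(k\ge j).$$
Finally replace $g(x)$ by $g(x/\lambda)$. This multiplies all steps by $\lambda$ and leaves all residuals unchanged. Since $\varphi(\lambda t)\le\lambda^2\varphi(t)$ for $\lambda\le1$, a sufficiently small $\lambda$ makes (L1) hold at every step, including the preliminary one. Renumbering the iterates completes the proof. ∎

## 5. Summary and discussion

Among forcing functions, the divergence of $\int_0^1\varphi(t)t^{-3}dt$ is exactly what is needed to make Broyden's method globally convergent in all dimensions. The quadratic test of [8] can therefore be weakened, but only by factors of logarithmic size. Regularity of the Jacobian plays no part in this criterion: continuity suffices for convergence, and infinite differentiability does not prevent failure. In terms of the steps alone, lengths $o(k^{-1/2})$ guarantee infinitely many Newton-like directions, whereas lengths $O(k^{-1/2})$ do not.

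The standard line search conditions of optimization do not exclude the example. By (4.3), the actual reduction of $\gamma$ is asymptotically half of the reduction predicted by its directional derivative. All late steps thus satisfy the Goldstein and strong Wolfe conditions for any Armijo constant below $\frac12$. The failure comes from the growth of $B_k$, which makes the search direction turn too slowly. Such growth is unavoidable. If the $B_k$ are bounded and the steps tend to zero, then summing (2.2) with $A=G_k$ already yields (2.1).

We do not claim that dimension seven is minimal, or that the failure persists under perturbation of the data. The construction uses flat functions, and Theorem 2 shows that no example with convex residual can be real analytic. Whether exact line searches can fail for an analytic diffeomorphism with nonconvex residual is not decided here.
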